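# How far the growth function can be truncated in a theorem of Vapnik

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hole showed that if all error sets have probability at most $\alpha$, then the growth function in Vapnik's bound on relative deviations of size $\delta$ can, up to a remainder term, be replaced by a count of the patterns with error frequency at most $\alpha+\beta$. We find how far this cut-off can be lowered, for countable classes, fixed $\delta\le 1/2$ and $\alpha>\delta^2$, and sample size tending to infinity. Vapnik's exponent $\delta^2/4$ survives down to a cut-off of order $\delta^2$, and the exponent $\delta^2/2$ holds down to a cut-off of order $\eta_0=\min(\delta\sqrt\alpha,\delta^{4/3})$. Examples show that both orders are optimal. For a cut-off $\eta$ between $\delta^2$ and a small constant times $\eta_0$, the best exponent falls short of $\delta^2/2$ by an amount of order $\delta^4/\eta$.

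## 1. Introduction

Suppose a map $\phi$ selects an error set after seeing a sample of length $m$. Let $A(\phi)$ be the probability that the sample underestimates the measure $p$ of this set by more than $\delta\sqrt p$. Vapnik's theorem on relative deviations [17] [3] bounds $A(\phi)$ by a constant times $e^{-m\delta^2/4}$ times the number of error patterns possible on $2m$ points. Hole [9] noticed that patterns with many errors can be discounted if one knows in advance that $p\le\alpha$. Let $\Delta_\eta(\phi)$ count only the patterns with error frequency at most $\eta$. Theorem 1 of [9] states that for $m\ge4/\delta^2$ and $\beta\in[0,1]$,

$$A(\phi)<2\big(\tau\Delta_1(\phi)+(1-\tau)\Delta_{\alpha+\beta}(\phi)\big)e^{-m\delta^2/4},$$

where $\tau$ is less than $7e^{-m\beta^2/2}$ times the full growth function at $4m$.

We ask how low the cut-off can be put, and at what price. Let $E$ be the best exponent in a bound $A(\phi)\le\Delta_\eta(\phi)e^{-mE+o(m)}$ with no remainder term. Here classes are countable, and $\delta\le1/2$, $\alpha>\delta^2$ and $\eta$ are fixed. With $\eta_0=\min(\delta\sqrt\alpha,\delta^{4/3})$, and with all constants absolute, we prove the following.

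| Cut-off | Best exponent $E$ |
|---|---|
| $\eta/\delta^2\to0$ | $(2+o(1))\,\eta\ln(\delta^2/\eta)$ |
| $\delta^2\le\eta\le c\eta_0$ | $\delta^2/2-\Theta(\delta^4/\eta)$ |
| $\eta\ge C\eta_0$ | $\delta^2/2+\Theta(\delta^4/\eta_0)$ |

The main example (theorem 1) belongs to the middle line. It gives maps which deviate with probability tending to one, although on every sample their number of low-error patterns is exponentially smaller than $e^{m\delta^2/2}$. Theorem 2 is a matching inequality, valid for every $m$. Theorem 3 treats the first line.

For the full growth function, Portier [15] has recently obtained the leading constant $3/2$ with the exponent $\delta^2/4$. Longer ghost samples [6] [4] [12] move the exponent towards that of a single set, but evaluate the full growth function on more points. Talagrand [16] reaches Hoeffding's exponent for absolute deviations with a factor depending on the VC dimension. In geometry, the count of patterns with few elements is known as shallow-cell complexity [5], and the shallow packing lemma [7] [14] turns it into covering numbers. That lemma uses counts at higher and higher cut-offs as the covering gets finer. We are given the count at one cut-off only, and cannot afford to lose a constant factor in the exponent.

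Several ideas in the proofs are borrowed. Lemma 1 uses the equilibrium measure of potential theory (cf. [13]), and the covers derived from it are a weak form of shallow packing. Lemmas 2 and 3 use fingerprints and containers in the manner of [11], and the first half of the proof of lemma 3 is close in spirit to [2]. The counting step in lemma 5 is a truncated form of the data processing inequality for maximal leakage [10].

## 2. Notation

We write $|\cdot|$ for cardinality and $\triangle$ for symmetric difference. The relative entropy of two Bernoulli laws satisfies, for $0<q<p<1$,

$$\mathrm{kl}(q,p)=\int_q^p\frac{y-q}{y(1-y)}\,dy\le\frac{(p-q)^2}{2q(1-p)}.\tag{1}$$

The setting is that of [9], except that each set is replaced by its complement, so that our sets are error sets. Let $(X,P)$ be a probability space, and let $\nu$ be a probability measure on $X^m\times S$ with marginal $P^m$. Let $\phi$ be a measurable map from $X^m\times S$ onto a countable class $R$ of measurable subsets of $X$. We say that $\phi$ has *a priori bound* $\alpha$ if $P(r)\le\alpha$ for all $r\in R$.

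Throughout, $0<\delta\le1/2$, $\delta^2<\alpha\le1$ and $\eta>0$. We put

$$t=m\delta^2,\qquad k=2m\eta,\qquad \eta_0=\min(\delta\sqrt\alpha,\delta^{4/3}),\qquad \kappa=\delta^2/\eta_0=\max(\delta/\sqrt\alpha,\delta^{2/3})<1.$$

The *trace* of $r$ on a sample $z\in X^n$ is $z\cap r=\{i\mid z_i\in r\}$, and $\hat P_z(r)=|z\cap r|/n$. Call $r$ *bad for* $x\in X^m$ if

$$P(r)-\hat P_x(r)>\delta\sqrt{P(r)}.$$

This forces $P(r)>\delta^2$. Let $A(\phi)=\nu\{\phi(x,\sigma)\text{ is bad for }x\}$. Any nonempty finite class gives rise to a map $\phi$ which selects a bad set whenever there is one.

Let $\Delta_\eta(\phi)$ be the maximum, over $z\in X^{2m}$, of the number of traces of $R$ on $z$ with at most $k$ elements. This is the quantity $\Delta^{[1-\eta]}(2m)$ of [9]. Define

$$E(\alpha,\delta,\eta)=\liminf_{m\to\infty}\Big(-\frac1m\ln\sup\frac{A(\phi)}{\Delta_\eta(\phi)}\Big),$$

where the supremum is over all $X,P,S,\nu,\phi$ with a priori bound $\alpha$ and $A(\phi)>0$. Clearly $E$ is nondecreasing in $\eta$.

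Two auxiliary counts will be needed. For real $j>0$, let $\Lambda(j)$ be the largest number of traces with at most $j$ elements on a sample of length *at most* $2m$. Let $G(j)$ be the largest number of all traces on a sample of length at most $\min(j,2m)$. The empty sample is allowed, so $1\le G(j)\le\Lambda(j)$. If $A(\phi)>0$, then

$$\Lambda(k)\le(2m+1)\Delta_\eta(\phi).\tag{2}$$

Indeed, the traces on $z$ which omit the index $i$ keep their size when $z$ is padded to length $2m$ with copies of $z_i$. At most one trace omits no index, and $\Delta_\eta(\phi)\ge1$ because some $r\in R$ differs from $X$.

## 3. Basic results

We begin with the example. Each of its sets consists of a random core and an adjustable fringe, the fringe having relative mass about $\gamma^2$. Adjusting the fringe gains order $\gamma t$ in the exponent. But on a sample where a typical core has at most $k$ points, the fringe has only about $\gamma^2k$ points. Taking $\gamma$ to be a small multiple of $t/k$ leaves a net gain of order $t^2/k$.

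**Theorem 1.** *Assume that $\delta^2\le\eta\le\eta_0/64000$. Then for all large $m$ there are maps $\phi_m$ with a priori bound $\alpha$, on finite spaces with uniform measure, such that $A(\phi_m)\to1$ and*

$$\Delta_\eta(\phi_m)\le5\exp\Big\{m\Big(\frac{\delta^2}2-\frac{\delta^4}{25600\,\eta}\Big)\Big\}.$$

**Proof.** Put $p=\min(\alpha,\delta^{2/3})$ and $\gamma=\delta^2/(320\eta)$. Then

$$\kappa^2p=\delta^2,\qquad p\le\kappa\le\gamma/200,\qquad\gamma\le1/320,\qquad k=t/(160\gamma).$$

Let

$$X=\{1,\dots,m^3\},\qquad N=\lfloor t/4\rfloor,\qquad M=\lceil e^{t(1/2-\gamma/40)}\rceil,\qquad b=(1-2\gamma^2)p.$$

For each $g\le M$ we form disjoint random sets $B_g,F_{g,1},\dots,F_{g,N}$. A point of $X$ goes into $B_g$ with probability $b$, into each $F_{g,i}$ with probability $\gamma^2p/N$, and otherwise into none of them. These choices are independent over all points and all $g$. Write $F_g=\bigcup_iF_{g,i}$. Our class consists of those sets

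$$B_g\cup\bigcup_{i\in I}F_{g,i},\qquad g\le M,\quad I\subseteq\{1,\dots,N\},$$

which have measure at most $\alpha$.

*The number of patterns.* For $Z\subseteq X$, let $V_g(Z)=2^{\min(N,|Z\cap F_g|)}$ if $|Z\cap B_g|\le k$, and $V_g(Z)=0$ otherwise. A sample whose set of points is $Z$ carries at most $\sum_gV_g(Z)$ traces with at most $k$ elements. With $s=1-\gamma^2p/b$ we have $1/s\le e^{2\gamma^2}$, and

$$\mathbf EV_g(Z)\le s^{-k}\,\mathbf E\big[s^{|Z\cap B_g|}2^{|Z\cap F_g|}\big]=s^{-k}\big(1-b(1-s)+\gamma^2p\big)^{|Z|}=s^{-k}\le e^{\gamma t/80}.$$

The variables $2^{-N}V_g(Z)$ are independent and lie in $[0,1]$, where $e^y\le1+2y$. The exponential Markov inequality gives

$$\Pr\Big\{\sum_gV_g(Z)>2Me^{\gamma t/80}+m^32^N\Big\}\le e^{-m^3}.$$

There are only $2^{m^3}$ sets $Z$. So with probability tending to one, no sample carries more than $5e^{t(1/2-\gamma/80)}$ traces with at most $k$ elements. This is the bound in the theorem.

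*The deviation.* Fix $g$ and a sample $x\in X^m$ with distinct points. Put $q=b-(1-\gamma/20)\kappa p$. The event $|x\cap B_g|=\lfloor qm\rfloor$ has probability $e^{-m\,\mathrm{kl}(q,b)-o(m)}$. Since $2\gamma^2+2\kappa<\gamma/20$, (1) gives

$$\mathrm{kl}(q,b)\le\frac{\delta^2}2\cdot\frac{(1-\gamma/20)^2}{(1-2\gamma^2-\kappa)(1-\kappa)}<\delta^2\Big(\frac12-\frac\gamma{40}\Big).\tag{3}$$

Condition on this event, and put $\mu=4\gamma^2/\kappa^2\ge1$. Each $Y_i=|x\cap F_{g,i}|$ is binomial, and converges in law to a Poisson variable $Y$ with mean

$$\mu'=\mu\,\frac{1-q}{1-b}\in[\mu,(1+2\kappa p)\mu].$$

The second and fourth central moments of $Y$ are $\mu'$ and $3\mu'^2+\mu'$. Hölder's inequality therefore gives $\mathbf E(\mu'-Y)_+=\frac12\mathbf E|Y-\mu'|\ge\sqrt{\mu'}/4$, and so

$$\mathbf E(\mu-Y)_+\ge\frac{\sqrt\mu}4-2\kappa p\mu>\frac{2\gamma}{5\kappa}.$$

Thus $U=m^{-1}\sum_i(\mu-Y_i)_+$ has mean at least $\gamma\kappa p/10$ for large $m$. As $0\le U\le1$, we have $U\ge\gamma\kappa p/15$ with conditional probability at least $\gamma\kappa p/30$.

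Suppose this happens too. Let $I=\{i\mid Y_i<\mu\}$, let $r=B_g\cup\bigcup_{i\in I}F_{g,i}$, and put $p'=b+|I|\mu/m$. Then

$$p'\le(1-\gamma^2)p,\qquad p'-\hat P_x(r)\ge b-q+U\ge(1+\gamma/60)\kappa p.$$

Given the choices made for the points of $x$, the other points of $X$ belong to $r$ independently, with probability $p'+O(1/m)$. By Chebyshev's inequality, with conditional probability tending to one,

$$P(r)\le p\le\alpha\qquad\text{and}\qquad P(r)-\hat P_x(r)>\kappa p=\delta\sqrt p.$$

In that case $r$ belongs to the class and is bad for $x$.

Hence each $g$ independently supplies a bad set with probability $\pi\ge e^{-m\,\mathrm{kl}(q,b)-o(m)}$, and $M\pi\to\infty$ by (3). A random sample has distinct points with probability at least $1-1/m$. So the expected $P^m$-measure of the samples having a bad set tends to one. We may therefore choose classes for which this measure tends to one and the bound on the number of patterns holds. ■

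To show that no example does essentially better, we need five lemmas. In lemmas 1, 4 and 5 the space $X$ is finite.

**Lemma 1.** *Let $Q$ be a probability measure on $X$, let $1\le n\le2m$ be an integer, and let $H\subseteq R$ be nonempty, with $nQ(r)\le j/2$ for all $r\in H$. Then there is a probability vector $w$ on $H$ such that*

$$\sum_{r'\in H}w(r')e^{-nQ(r\triangle r')}\ge\frac1{4\Lambda(j)}\qquad\text{for all }r\in H.$$

**Lemma 2.** *Let $j\ge j'>0$ and $\rho\in(0,1)$. Let $h\ge1$ be an integer with $2hj/j'\le k$ and $12m\Lambda(k)\rho^h\le1$. Then*

$$\Lambda(j)\le12m\,\Lambda(k)\,G(j/\rho)\,\Lambda(j').$$

The next two lemmas assume that $K$ and $T$ are numbers with

$$K\ge2^{22},\qquad T=k/K,\qquad12m\Lambda(k)\le2^T.\tag{4}$$

**Lemma 3.** *Assume (4), and put $s=\sqrt K/8$. Then $12m\Lambda(s^ik)\le2^{6^iT}$ for all integers $i\ge0$.*

Write $D_x(r)=m(P(r)-\hat P_x(r))$.

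**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Assume (4), and let $a,p\in(0,1]$. Then for all $x\in X^m$ outside a set of probability at most $e^{-T}$,*

$$|D_x(r)-D_x(r')|\le am\,P(r\triangle r')+C_1\Big(\frac Ta+\frac{\sqrt{mpT}}K\Big)$$

*whenever $r,r'\in R$ satisfy $P(r),P(r')\le p$ and $\hat P_x(r),\hat P_x(r')\le8p$.*

For $\delta^2<p\le1$, call $H\subseteq R$ a *layer of height $p$* if $p-1/m<P(r)\le p$ for all $r\in H$. Let $\Omega(H)$ be the set of samples for which some member of $H$ is bad. Put $u=\delta/\sqrt p<1$. If $r\in H$ is bad for $x$, then

$$\hat P_x(r)\le(1-u)P(r).\tag{5}$$

**Lemma 5.** *If $H$ is a layer of height $p$ and $\delta\sqrt p\le\eta$, then*

$$P^m(\Omega(H))\le2e\,\Lambda(k)\exp\Big\{-t\Big(\frac12+\frac{u+p}{12}\Big)\Big\}.$$

The proofs are in appendices 1 to 5.

**Theorem 2.** *There is an absolute constant $C_0$ such that for all $m\ge1$ and all $\phi$ with countable image and a priori bound $\alpha$,*

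$$A(\phi)\le100m^2\,\Delta_\eta(\phi)\exp\Big\{-m\Big(\frac{\delta^2}2+\frac{\delta^4}{12\eta_0}-\frac{C_0\delta^4}\eta\Big)\Big\}.$$

*If $\eta\ge\delta\sqrt\alpha$, the term containing $C_0$ may be omitted.*

**Proof.** Put $K=\eta/\delta^2$ and $C_0=\max(2^{22},6C_1)$. By (2), it suffices to show that

$$P^m\{\text{some }r\in R\text{ is bad}\}\le31m\,\Lambda(k)\exp\Big\{-t\Big(\frac12+\frac\kappa{12}-\frac{C_0}K\Big)\Big\}.\tag{6}$$

By monotone convergence we may take $R$ finite. Passing to the atoms generated by $R$, we may also take $X$ finite.

Group the sets with $P(r)>\delta^2$ according to the value of $\lceil mP(r)\rceil$. This gives at most $m$ layers, each of some height $p\le\alpha$. For each of them $u\ge\delta/\sqrt\alpha$, and $\max(u,p)\ge\delta^{2/3}$ since $u^2p=\delta^2$. Thus $u+p\ge\kappa$. If $\eta\ge\delta\sqrt\alpha$, lemma 5 applies to every layer, and the last assertion of the theorem follows.

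In general we may assume (4), with $T=2t$, since otherwise the right side of (6) exceeds one. Layers with $\delta\sqrt p\le\eta$ are still covered by lemma 5. Consider a layer $H$ with $\eta<\delta\sqrt p=up$. Put $n=\lfloor m\eta/p\rfloor$ and $a=n/(mu)$. Since $m\eta/p\ge k/2\ge1$, we have $Ku/2\le a\le1$.

Take $w$ from lemma 1, with $Q=P$ and $j=k$. Call $r'\in H$ *heavy* if $\hat P_x(r')>8p$. By Chernoff's bound, a given set is heavy with probability at most $(e/8)^{8mp}\le e^{-8t}$. So outside an event of probability at most $8\Lambda(k)e^{-8t}$, the heavy sets have total weight at most $1/(8\Lambda(k))$. Outside a further event of probability at most $e^{-2t}$, lemma 4 gives

$$uD_x(r')\ge uD_x(r)-nP(r\triangle r')-6C_1t/K$$

for all $r,r'\in H$ which are not heavy.

Suppose $x$ avoids both events and $r\in H$ is bad for $x$. By (5), $r$ is not heavy and $uD_x(r)\ge mu^2P(r)\ge t-1$. Hence

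$$\sum_{r'\in H}w(r')e^{uD_x(r')}\ge\frac{e^{t-1-6C_1t/K}}{8\Lambda(k)}.\tag{7}$$

On the other hand, if $P(r')=q\le p$, then

$$\begin{aligned}\ln\mathbf Ee^{uD_x(r')}&\le m\Big[q(u-1+e^{-u})-\frac{q^2}2(1-e^{-u})^2\Big]\\&\le mqu^2\Big(\frac12-\frac{u+q}8\Big)\le t\Big(\frac12-\frac{u+p}8\Big).\end{aligned}$$

Applying Markov's inequality to (7), we get

$$P^m(\Omega(H))\le e^{-2t}+8\Lambda(k)e^{-8t}+8e\,\Lambda(k)\exp\Big\{-t\Big(\frac12+\frac{u+p}8-\frac{6C_1}K\Big)\Big\}.$$

Since $9+8e<31$, summation over the layers gives (6). ■

**Remark.** We have not optimized the constants or the factor $m^2$, but some factor growing with $m$ is necessary. Let $P$ be Lebesgue measure on $[0,1]$, and take the intervals $[0,y]$ with rational $y\le\alpha$. Then $\Delta_\eta\le k+1$. If $t$ and $k$ are held fixed as $m\to\infty$, Poisson approximation and the law of the iterated logarithm show that a bad interval exists with probability tending to one. Taking $k=8C_0t$ and $t$ large rules out a constant factor.

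**Corollary 1.** *For all $\eta\ge\delta^2$,*

$$\frac{\delta^4}{12\eta_0}-\frac{C_0\delta^4}\eta\;\le\;E(\alpha,\delta,\eta)-\frac{\delta^2}2\;\le\;\frac{8\delta^4}{\eta_0}-\frac{\delta^4}{25600\,\eta}.$$

*If also $\eta\le\eta_0/64000$, the term $8\delta^4/\eta_0$ may be omitted.*

**Proof.** The left inequality follows from theorem 2, and the case $\eta\le\eta_0/64000$ of the right one from theorem 1.

In the remaining case, let $\phi$ be constantly equal to one set of measure $p=\min(\alpha,\delta^{2/3})\le\kappa$. Cramér's theorem gives $E\le\mathrm{kl}((1-\kappa)p,p)$. If $\kappa\le1/2$, (1) bounds this by $\delta^2/(2(1-\kappa)^2)$. If $\kappa>1/2$, the chi-square divergence bounds it by $\delta^2/(1-p)\le3\delta^2$. Either way $E-\delta^2/2\le5\kappa\delta^2=5\delta^4/\eta_0$. Finally, $\delta^4/(25600\eta)\le3\delta^4/\eta_0$. ■

## 4. Applications to learning

Let $\phi(x,\sigma)$ be the set of examples on which a learned hypothesis errs, where $x$ is the training sequence and $\sigma$ is the randomness of the algorithm. Then $P(\phi)$ is the true error and $\hat P_x(\phi)$ is the training error.

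**Corollary 2.** *Let $\epsilon\in(0,1/4]$, $\theta\in[0,1)$ and $K>0$, and put $\eta=K(1-\theta)^2\epsilon$. If $\phi$ has countable image, then*

$$\nu\{P(\phi)>\epsilon\text{ and }\hat P_x(\phi)\le\theta\epsilon\}\le100m^2\Delta_\eta(\phi)\exp\Big\{-m\epsilon(1-\theta)^2\Big(\frac12-\frac{C_0}K\Big)\Big\}.$$

**Proof.** On this event $\phi(x,\sigma)$ is bad for $x$, with $\delta=(1-\theta)\sqrt\epsilon$. Use theorem 2 with $\alpha=1$. ■

Dividing by $\nu\{\hat P_x(\phi)\le\theta\epsilon\}$ gives a conditional bound of the kind in corollary 2 of [9]. No a priori knowledge is used. When $\theta$ is close to one, the cut-off even lies far below the permitted training error.

Theorem 1 shows, however, that the low-error patterns cannot simply be treated as a finite list of hypotheses. In its range of parameters, with $K=\eta/\delta^2$, it gives learning algorithms for which, with probability tending to one,

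$$P(\phi)-\hat P_x(\phi)>\Big(1+\frac1{25600K}\Big)\sqrt{\frac{2P(\phi)\ln\Delta_\eta(\phi)}m}.$$

The square root is the deviation which Chernoff's bound would allow for a list of length $\Delta_\eta(\phi)$.

## 5. Very low cut-offs

When $\eta$ is much smaller than $\delta^2$, we can also identify the leading constant.

**Theorem 3.** *Put $y=\delta^2/\eta$. If $y\ge1$, then $E(\alpha,\delta,\eta)\le2\eta\ln(5y)$. If $y$ exceeds an absolute constant, then*

$$E(\alpha,\delta,\eta)\ge2\eta\ln\frac y{800\ln^2y}.$$

**Proof.** For the first assertion, let $P$ be uniform on $\{1,\dots,m\}$, and put $N=\lfloor3t\rfloor$. Take all subsets of $\{1,\dots,N\}$ with $\lfloor t\rfloor+1$ elements. For large $m$ their measure lies in $(\delta^2,\alpha]$, so any of them which misses the sample is bad. The number of points of $\{1,\dots,N\}$ missed by the sample has mean $(3/e+o(1))t$. Its variance is at most $N$, the indicators being negatively correlated. Thus $A(\phi)\to1$, while

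$$\Delta_\eta(\phi)\le\sum_{i\le k}\binom Ni\le(eN/k)^k\le(5y)^k.$$

For the second assertion, put $\lambda=y/(800\ln^2y)$. We take $y$ large, so that $2\le\lambda\le y$, and then $m$ large in terms of $\delta$ and $\eta$. We claim that

$$A(\phi)\le100m^2\Delta_\eta(\phi)\lambda^{-k}.$$

Assume $A(\phi)>0$. If $\Lambda(k)>\lambda^k$, the claim follows from (2). So let $\Lambda(k)\le\lambda^k$.

A shattered sample of length between $2\lambda k$ and $2m$ would give $\Lambda(k)\ge(2\lambda)^{k-1}>\lambda^k$, so there is none. Put $\eta'=4C_0\delta^2$ and $J=2m\eta'=4C_0yk$. By Sauer's lemma,

$$G(J\lambda^5)\le\Big(\frac{eJ\lambda^5}{2\lambda k}\Big)^{2\lambda k}\le y^{12\lambda k}.$$

For $j\le J$, apply lemma 2 with $j'=j/2$, $h=\lfloor k/4\rfloor$ and $\rho=\lambda^{-5}$. Its hypotheses hold for large $m$, and it gives $\Lambda(j)\le y^{14\lambda k}\Lambda(j/2)$. After $\lceil\log_2(4C_0y)\rceil$ halvings we obtain

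$$\ln\Lambda(J)\le50\lambda k\ln^2y=t/8.$$

Theorem 2 with cut-off $\eta'$ now yields $A(\phi)\le100m^2e^{-t/8}$. Since $k\ln\lambda=2t(\ln\lambda)/y\le t/8$, the claim follows. ■

**Corollary 3 (The two thresholds).**

*(i) $E<\delta^2/4$ for $\eta\le\delta^2/50$, and $E\ge\delta^2/4$ for $\eta\ge4C_0\delta^2$.*

*(ii) $E<\delta^2/2$ for $\eta\le10^{-7}\eta_0$, and $E\ge\delta^2/2$ for $\eta\ge12C_0\eta_0$.*

**Proof.** Both lower bounds on $E$ come from theorem 2. The upper bound in (i) follows from theorem 3 with $y=50$ and monotonicity in $\eta$. For the upper bound in (ii), use theorem 1 and monotonicity if $\eta_0\ge64000\delta^2$, and use (i) otherwise. ■

So the a priori bound $\alpha$ does not affect the order of the first threshold. It affects that of the second only when $\alpha<\delta^{2/3}$.

## Appendix 1: Proof of lemma 1

For a probability vector $w$ on $H$, let

$$\mathcal E(w)=\sum_{r,r'}w(r)w(r')e^{-nQ(r\triangle r')}.$$

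Draw $r,r'$ from $w$ and $z$ from $Q^n$, all independently. Since $e^{-y}\ge1-y$, we have $\mathcal E(w)\ge\Pr\{z\cap r=z\cap r'\}$.

Let $\omega(z)$ be the total weight of the sets with $|z\cap r|\le j$. By Markov's inequality $\mathbf E\omega\ge1/2$. By the Cauchy-Schwarz inequality, the traces coincide with conditional probability at least $\omega(z)^2/\Lambda(j)$ given $z$. Hence $\mathcal E(w)\ge1/(4\Lambda(j))$ for every $w$.

Now let $w$ minimize $\mathcal E$. The derivative of $\mathcal E$ in the direction of the point mass at $r$ is nonnegative. This says that the sum in the lemma is at least $\mathcal E(w)$. ■

## Appendix 2: Proof of lemma 2

Fix a sample of length at most $2m$ whose family $\mathcal F$ of traces with at most $j$ elements has size $\Lambda(j)$. Inspect the indices in uniformly random order.

The *cell* of $F\in\mathcal F$ at time $i$ consists of the members of $\mathcal F$ which agree with $F$ on the first $i$ inspected indices. Its *container* $W$ is the set of indices belonging to at least a fraction $\rho$ of the members of the cell. Then $|W|\le j/\rho$, and $W$ contains all inspected elements of $F$. The next step is a *hit* for $F$ if it inspects an element of $F\setminus W$. A hit multiplies the size of the cell by less than $\rho$.

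Stop the process for $F$ as soon as $|F\setminus W|\le j'$ or $h$ hits have occurred. This happens at the latest when all indices are inspected. Before stopping, the conditional probability of inspecting an element of $F$ is at most $j/j'$ times that of a hit. Summing over the steps, the expected number of elements of $F$ inspected by the stopping time is at most $hj/j'\le k/2$.

Hence there is an order for which this number is at most $k$ for at least half of the $F\in\mathcal F$. Fix such an order, and consider only these $F$. A final cell is specified by a time and a trace with at most $k$ elements, so there are at most $3m\Lambda(k)$ final cells.

The sets which received $h$ hits lie in cells of size at most $\rho^h|\mathcal F|$, and so number at most $|\mathcal F|/4$. Each of the others is determined by its final cell, by $F\cap W$ and by $F\setminus W$. There are at most $G(j/\rho)$ choices for $F\cap W$ and at most $\Lambda(j')$ for $F\setminus W$. Therefore $|\mathcal F|/4\le3m\Lambda(k)G(j/\rho)\Lambda(j')$. ■

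## Appendix 3: Proof of lemma 3

Note that (4) implies $T>3$. We first show that

$$G(2sk)\le4G(k)^4.\tag{8}$$

Let $\mathcal F$ be the family of all traces on a sample of length at most $\min(2sk,2m)$, and put $M=|\mathcal F|$. By a theorem of Alon [1] and Frankl [8], any family of subsets of a finite set can be replaced by one of the same size which is closed under taking subsets and has no more traces on any subset of the ground set. Make this replacement. Every set of at most $k$ indices then contains at most $G(k)<2^T$ members. In particular, all members have at most $T$ elements.

For $I\in\mathcal F$, let $d(I)$ be the number of members containing $I$, and put $d(I)=0$ for $I\notin\mathcal F$. For $I\in\mathcal F$ let

$$W(I)=\{v\mid d(I\cup\{v\})\ge d(I)/K\}.$$

Since $\sum_vd(I\cup\{v\})\le Td(I)$, we have $|W(I)|\le KT=k$.

Given $F\in\mathcal F$, start from $I=\emptyset$ and add an element of $F\setminus W(I)$ to $I$ as long as there is one. Each step divides $d(I)$ by more than $K$. We end with $F\subseteq W(I)$ for some $I$ in

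$$\mathcal I=\{I\in\mathcal F\mid K^{|I|}\le M\}.$$

Hence $M\le|\mathcal I|G(k)$.

Let $V$ contain each index independently with probability $K^{-1/2}$, so that $\mathbf E|V|\le k/4$. For $I\in\mathcal I$, the probability that $I\subseteq V$ and $|V\setminus I|\le k/2$ is at least $\frac12M^{-1/2}$. In that event $|V|\le k$, so at most $G(k)$ of these events occur together. Thus $|\mathcal I|\le2\sqrt M\,G(k)$, and (8) follows.

Now apply lemma 2 with $j=sk$, $j'=k$, $\rho=1/2$ and $h=\lceil T\rceil$. Together with (8) it gives

$$12m\Lambda(sk)\le4(12m)^2\Lambda(k)^6\le(12m\Lambda(k))^6.$$

Since $s\ge6$, condition (4) holds again with $sk$ in place of $k$ and the same $K$. Iterating the last inequality proves the lemma. ■

## Appendix 4: Proof of lemma 4

Put $b=\frac12C_1(T/a+\sqrt{mpT}/K)$, with $C_1\ge8$ to be chosen.

*Symmetrization.* Suppose the inequality fails at $x$ for $r,r'$. Then one of the sets $B=r\setminus r'$ and $B=r'\setminus r$ satisfies $|v-\mu|>a\mu+b$, where $v=|x\cap B|$ and $\mu=mP(B)$.

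Draw an independent sample $x'\in X^m$, and put $v'=|x'\cap B|$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have $\hat P_{x'}(r),\hat P_{x'}(r')\le8p$ and

$$|v'-\mu|\le2\sqrt\mu\le(a\mu+b)/2.$$

Then $|v-v'|>|v-\mu|/2$ and $v+v'\le2\mu+3|v-v'|$, so

$$7|v-v'|>a(v+v')+2b.\tag{9}$$

Also, $r$ and $r'$ have traces with at most $j=16mp$ elements on $(x,x')$.

Exchanging $x_l$ and $x'_l$ for a uniformly random set of indices $l$ preserves the law of $(x,x')$. So it suffices to fix $z\in X^{2m}$ and show that, after random exchanges, (9) holds for the difference of two such traces with probability at most $e^{-T}/2$.

*Covers.* Let $\mathcal F$ be the family of traces on $z$ with at most $j$ elements. We may assume it is nonempty. Put

$$k_i=s^ik,\qquad T_i=6^iT,\qquad\rho_i=\frac{4jT_i}{k_i}=\frac{4j}K\Big(\frac{48}{\sqrt K}\Big)^i.$$

Let $\mathcal F_i$ be a maximal subfamily of $\mathcal F$ with pairwise Hamming distances greater than $\rho_i$. We claim that $|\mathcal F_i|\le2^{T_i}$. For $k_i\ge j$ this follows from lemma 3.

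For $k_i<j$, apply lemma 1 to representatives of $\mathcal F_i$, with $Q=\hat P_z$, with $k_i$ in place of $j$, and with $n=\lfloor mk_i/j\rfloor\ge mk_i/(2j)$. Distinct representatives satisfy $nQ(r\triangle r')\ge T_i$. At a representative of least weight we get, using lemma 3,

$$\frac1{4\Lambda(k_i)}\le\frac1{|\mathcal F_i|}+e^{-T_i}\le\frac1{|\mathcal F_i|}+\frac1{8\Lambda(k_i)}.$$

So $|\mathcal F_i|\le8\Lambda(k_i)\le2^{T_i}$, as claimed.

Let $\mathcal N_i$ be the family of differences of two members of $\mathcal F_i$. Then $|\mathcal N_i|\le4^{T_i}$. Each difference $B$ of two members of $\mathcal F$ lies within distance $2\rho_i$ of some $B_i\in\mathcal N_i$, and $B_i=B$ for large $i$.

*Chaining.* With independent random signs $\varepsilon_l$ describing the exchanges, let

$$\xi(B)=\sum_{l=1}^m\varepsilon_l\big(1_B(l)-1_B(m+l)\big).$$

Then (9) reads $7|\xi(B)|>a|B|+2b$. By Hoeffding's inequality,

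$$\Pr\big\{|\xi(B)-\xi(B')|>4\sqrt{T_i|B\triangle B'|}\big\}\le2e^{-4T_i}.$$

Use this with $i=2$ for the pairs in $\{\emptyset\}\times\mathcal N_2$, and with each $i\ge3$ for the pairs in $\mathcal N_{i-1}\times\mathcal N_i$. The total probability of failure is at most $\sum_{i\ge2}2\cdot16^{T_i}e^{-4T_i}\le e^{-T}/2$. If there is no failure, then for every difference $B$,

$$|\xi(B)|\le4\sqrt{T_2(|B|+2\rho_2)}+8\sum_{i\ge2}\sqrt{T_{i+1}\rho_i}\le24\sqrt{T|B|}+C_2\frac{\sqrt{mpT}}K.$$

Here $C_2$ is absolute, because $\rho_2=4\cdot48^2j/K^2$ and the series is geometric with ratio $(288/\sqrt K)^{1/2}<1/2$. Finally, $24\sqrt{T|B|}\le a|B|/7+1008T/a$. So (9) is excluded once $C_1$ is a sufficiently large absolute constant. ■

## Appendix 5: Proof of lemma 5

Draw independent samples $z,z'\in X^m$, and mark each index independently with probability $u$. For $r\in H$, let $J_r$ be the set of marked indices $i$ with $z_i\in r$. Let $z^r$ be obtained from $z$ by replacing $z_i$ with $z'_i$ for $i\in J_r$. With $q=P(r)$,

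$$\Pr\{z^r=x\}=P^m(\{x\})L_r(x),\qquad L_r(x)=\prod_{i=1}^m\big(1+u(q-1_r(x_i))\big).$$

For each $x\in\Omega(H)$ of positive probability, choose a bad set $r=r_x\in H$. Given $z^r=x$, the expectation of $|J_r|$ is

$$muq\Big(\frac{1-\hat P_x(r)}{1+uq}+\frac{\hat P_x(r)}{1-u+uq}\Big).$$

The bracket increases with $\hat P_x(r)$, and equals one when $\hat P_x(r)=q(1-u+uq)$. By (5), the expectation is at most $mup\le k/2$. Hence

$$\Pr\{z^{r_x}=x\text{ and }|J_{r_x}|\le k\}\ge\tfrac12P^m(\{x\})L_{r_x}(x).$$

Once $z$, $z'$ and the marks are given, $z^r$ depends only on $J_r$, which is a trace on the marked part of $z$. So at most $\Lambda(k)$ of these events occur together, and

$$\sum_{x\in\Omega(H)}P^m(\{x\})L_{r_x}(x)\le2\Lambda(k).\tag{10}$$

It remains to bound $L_{r_x}(x)$ from below. By (5), $\ln L_{r_x}(x)\ge mf(u)$, where

$$f(v)=(1-q(1-u))\ln(1+vq)+q(1-u)\ln(1-v+vq).$$

For $0\le v\le u$ we have

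$$\frac{f'(v)}q=\frac{u-v+vq}{(1+vq)(1-v+vq)}\ge\frac{u-v+vq}{1-v+2vq}=u-v+\frac{v\,[q+(u-v)(1-2q)]}{1-v+2vq}.$$

The square bracket is nonnegative, and the last denominator is at most $2$. Integration gives

$$f(u)\ge qu^2\Big(\frac12+\frac q4+\frac{(1-2q)u}{12}\Big)\ge qu^2\Big(\frac12+\frac{u+q}{12}\Big).$$

The right side has derivative between $0$ and $1$ in $q$, and $q>p-1/m$. Therefore $mf(u)\ge t(\frac12+\frac{u+p}{12})-1$. Inserting this in (10) completes the proof. ■
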